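# On the Chvátal-Complexity of Knapsack Problems with k Different Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal's procedure reaches the integer hull of a rational polytope in finitely many iterations. We determine the worst-case number of iterations, up to absolute constant factors, for the linear relaxation of a binary knapsack problem with $n$ items and at most $k$ different weights. For all $2\le k\le n$ it is
$$\Theta\bigl(kn\,\min\{k,\ \log(2n/k)\}\bigr).$$
The upper bound holds for every binary program with at most $k$ different columns. It is also shown that, for fixed $k$, the knapsack problems of rank at most 1 can be recognized in polynomial time.

## 1 Introduction

Let $P$ be a rational polytope and let $P_I$ be its integer hull, i.e. the convex hull of $P\cap\mathbb Z^n$. Cutting plane methods approach $P_I$ from outside by adding inequalities which keep all integer points.

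The cuts of [3] can be described as follows. An affine function $f(x)=\beta-w\cdot x$ is *integral* if $w$ and $\beta$ are integer. It is a *cut* of $P$ if it is integral and $f>-1$ on $P$. The *closure* $P'$ consists of the points of $P$ at which all cuts are nonnegative. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The following facts are classical, see [11, Chapter 23].

1. Finitely many cuts suffice to obtain $P'$, and $P^{(t)}=P_I$ for some $t$. The least such $t$ is the *Chvátal rank* of $P$.
2. If $Q\subseteq P$, then $Q'\subseteq P'$. If $F$ is a face of $P$, then $F'=P'\cap F$.

The rank of a binary knapsack problem means the rank of
$$P=\{x\in[0,1]^n:\ a_1x_1+\dots+a_nx_n\le b\},\tag{1}$$
where the weights $a_i$ are positive integers and $b$ is a nonnegative integer. Kovács and Vizvári [9] asked how large this rank is when the constraint has a simple structure. They examined dimensions up to 4, and the problems with the two weights 1 and $p$, whose integer hull is known from [5]. For a single item of weight $p$ they gave the upper bound $\lfloor p/2\rfloor$.

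Much is known about general polytopes in the unit cube. Polynomial upper bounds were proved in [1] and [8], and Del Pia [6] recently obtained $O(n^2)$. This matches the lower bound of Rothvoß and Sanità [10], whose example is the convex hull of a knapsack polytope and one fractional point. The earlier lower bounds of [4], which include knapsack problems, do not exceed $n$. These results do not tell how the rank depends on the number of different weights.

Let $R(n,k)$ be the largest rank of (1) when the weights take at most $k$ different values. Logarithms are to base 2.

**Theorem 1.1** *There are absolute constants $C_1,C_2>0$ such that for all $2\le k\le n$*
$$C_1\,kn\min\Bigl\{k,\log\frac{2n}k\Bigr\}\ \le\ R(n,k)\ \le\ C_2\,kn\min\Bigl\{k,\log\frac{2n}k\Bigr\}.$$
*The upper bound also holds for every rational polytope $\{x\in[0,1]^n:Ax\le b\}$ such that $A$ has at most $k$ different columns.*

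Thus the rank is $O(n)$ for any fixed number of weights, however large the weights are. The worst case has order $k^2n$ up to $k\approx\log n$, and order $kn\log(2n/k)$ beyond that point. No attempt is made to optimize the constants.

Several earlier ideas are used. Keeping a fractional point in the successive closures goes back to [4]. Its combination with Diophantine approximation, and the mixture of random numbers and powers of two in Lemma 3.3, are due to [10]. The induction over the faces of the cube is from [8], the free choice of the scale before rounding is from [6], and the parity argument of Lemma 4.1 is the one associated with Doignon's theorem [7].

The distance of a real number $\alpha$ from the nearest integer is denoted by $\|\alpha\|$. Vector norms are written $|v|_1$ and $|v|_\infty$, and $v(I)=\sum_{i\in I}v_i$.

Section 2 treats one and two weights. Section 3 constructs the problems which give the general lower bound. Section 4 contains the upper bound and the test for rank 1.

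## 2 The Case of One and Two Weights

If all weights equal $a$, the cut $\sum x_i\le\lfloor b/a\rfloor$ gives the integer hull, so the rank is at most 1. For more weights the following observation is needed.

**Lemma 2.1** *Let $\ell$ be even. Given $\ell$ integers, let $S^+$ be the sum of the $\ell/2$ largest and $S^-$ the sum of the others. Then $S^+-S^-\ge \ell\,\|(S^++S^-)/\ell\|$.*

*Proof.* If $\nu$ is an integer median of the numbers $w_i$, then $S^+-S^-=\sum|w_i-\nu|\ge|\sum w_i-\ell\nu|$. Q.E.D.

Let $m$ be even and consider this member of the family of [9]:
$$x_1+\dots+x_m+my\le 3m/2 .$$
Put $z_\varepsilon=(\frac34+\varepsilon,\dots,\frac34+\varepsilon,\frac12)$. Then $z_{1/4}\in P$. For $\varepsilon>0$ the point $z_\varepsilon$ violates the valid inequality $\sum x_i+\frac m2y\le m$. The point $z_0$ is the midpoint of $(1,\dots,1,0)$ and $(\frac12,\dots,\frac12,1)$, both of which are in $P_I$.

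Assume that $z_\varepsilon\in P^{(t)}$ with $2/m\le\varepsilon\le1/4$. Let $f$ be a cut of $P^{(t)}$, and put $W=w_1+\dots+w_m$. The point with $y=1$ which selects the $m/2$ largest $w_i$ is feasible. Hence Lemma 2.1 gives $f(z_0)\ge\frac m4\|W/m\|$.

If $W\le m/2$, it follows that $f\ge0$ on the whole segment from $z_0$ to $z_{1/4}$. If $W>m/2$, then $f(z_{\varepsilon-2/m})>f(z_\varepsilon)+1>0$. Therefore $z_{\varepsilon-2/m}\in P^{(t+1)}$, and the rank is at least $m/8$.

By Fact 2, adding items of an existing weight cannot decrease the rank. Also, $2x_1+2x_2\le1$ has rank 1. This proves the following statement.

**Theorem 2.1** *$R(n,k)\ge n/16$ for all $2\le k\le n$.*

## 3 A Special Class of Knapsack Problems

### 3.1 Systems in bounded integer variables

A *system* is a set of linear equations with integer coefficients in integer variables $0\le t_j\le m_j$, each of which occurs in some equation. Replace $t_j$ by a sum of $m_j$ binary variables, numbered $1,\dots,m_j$. These are the *items* of the *class* $t_j$. Relaxing the items to $[0,1]$ gives a polytope $Q$.

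**Lemma 3.1** *If a feasible system has $k$ variables and $n$ items, then $R(n,k)$ is at least the rank of $Q$.*

*Proof.* We use the usual aggregation, cf. [2]. Add the equations with multipliers $1,\Lambda,\Lambda^2,\dots$. For a large integer $\Lambda$, the resulting equation $a\cdot x=b$ has the same binary solutions, and its coefficients are nonzero and constant on classes. Complement the items with negative coefficients, so that $a\cdot x\le b$ defines a polytope $P$ of the form (1). If $P^{(t)}=P_I$, then $Q^{(t)}\subseteq P_I\cap\{a\cdot x=b\}=Q_I$. Q.E.D.

The *standard point* of a solution $t$ selects the first $t_j$ items of each class. Suppose that $\sum_j\varphi_j(t_j)$ is maximized over the solutions, where each $\varphi_j$ is concave. Give the $i$-th item of class $t_j$ the value $\varphi_j(i)-\varphi_j(i-1)$. These values are nonincreasing within each class. Hence the standard points of the optimal solutions maximize the resulting linear function over $Q_I$.

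A few additional variables allow an arbitrary term in such an objective.

**Lemma 3.2** *Let $\xi_0,\dots,\xi_{H-1}$ be binary variables. One can add $H+1$ variables, each an affine function of $\xi$, so that every function of $\xi$ is a sum of concave functions of single variables. The $2H+1$ variables have at most $3\cdot2^H$ items.*

*Proof.* Write $g_j=\sum_{i<j}2^i\xi_i$. The new variables are $g=g_H<2^H$ and $g'_j=g_j+2^j(1-\xi_j)<2^{j+1}$ for $0\le j<H$. We have
$$g_{j+1}^2+(g'_j-2^j)^2=2g_j^2+2\cdot4^j\xi_j .$$
Multiplying by $2^{H-1-j}$ and summing gives
$$\sum_j2^{H+j}\xi_j-g^2-\sum_j2^{H-1-j}(g'_j-2^j)^2=0.$$
Any function of $\xi$ can be written as $\varphi(g)$. Add to it a large positive multiple of the left-hand side. Q.E.D.

### 3.2 An auxiliary equation

From now on $r\ge2^{22}$ is an integer and $U=2^r$.

**Lemma 3.3** *There is a vector $u$ of $h\le15r$ positive integers with the following properties.*

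*(A) $u_1,\dots,u_r\le U$, and for $0\le\theta\le2^{-10}$*
$$\sum_{i\le r}\|\theta u_i\|\ge2^{-13}r\min\{1,U\theta\}.$$

*(B) Some entry of $u$ is 1, exactly six entries are $U^2$, and $Y=\{y\in\{0,1\}^h:2u\cdot y=u\cdot\mathbf 1\}$ is nonempty.*

*(C) For $K\in\mathbb R^h$ let $\mu(K)$ be the sum of the entries of $K$ in these six positions, divided by $6U^2$. Then*
$$|K-\mu(K)u|_1\le7\max_{y\in Y}K\cdot(2y-\mathbf 1).$$

*Proof.* Put $\delta=2^{-10}$ and choose $u_1,\dots,u_r$ independently and uniformly from $\{1,\dots,U\}$. For $1/U\le\theta\le\delta$, at most $(\theta U+2)(2\delta/\theta+1)\le9\delta U$ values of $u_i$ satisfy $\|\theta u_i\|\le\delta$. The probability that this happens for at least $r/2$ indices is at most $2^r(9\delta)^{r/2}=(3/16)^r$.

A grid of step $\delta/(2U)$ in $[1/U,\delta]$ has at most $2U+1$ points, so some choice avoids this event at every grid point. For that choice $\sum\|\theta u_i\|\ge r\delta/4$ on the whole interval. For $0<\theta<1/U$, apply this to $q\theta$ with $q=\lceil1/(U\theta)\rceil\le2/(U\theta)$, and use $\|q\alpha\|\le q\|\alpha\|$. This gives (A).

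Let $u$ consist of a group of two copies of each $u_i$ ($i\le r$) and a group of six copies of each $2^j$ ($0\le j\le2r$). Then $h=14r+6$, and (B) holds.

Denote the maximum in (C) by $N$ and write $\mu=\mu(K)$. Let $\bar K$ arise from $K$ by averaging within the groups. Selecting the larger half of every group gives an element of $Y$. So the total deviation of $K$ from the group medians is at most $N$, and $|K-\bar K|_1\le2N$.

Let $d_i$ and $e_j$ be the values of $\bar K-\mu u$ on the groups of $u_i$ and $2^j$. Take integers $|\alpha_i|\le1$ and $|\eta_j|\le3$ with $\sum\alpha_iu_i+\sum\eta_j2^j=0$. There are vectors $y\in Y$ for which $2y-\mathbf 1$ has the group sums $2\alpha_i$ and $2\eta_j$. Averaging over them yields
$$\sum\alpha_id_i+\sum\eta_je_j\le N/2.$$

With $\alpha=0$ and a suitable $\eta$ this gives $\sum_{j<2r}|e_{j+1}-2e_j|\le N/2$. Since $e_{2r}=0$, it follows that $\sum|e_j|\le N/2$. Next let $\alpha_i$ be the sign of $d_i$. As $|\sum\alpha_iu_i|<U^2$, binary expansion supplies $\eta_j\in\{0,\pm1\}$, and $\sum|d_i|\le N$ follows. Altogether $|K-\mu u|_1\le2N+6\cdot N/2+2N=7N$. Q.E.D.

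### 3.3 The construction

Let $1\le J\le r$, put $G=2^{J+1}$, and let $m\ge2^{6J+14}$ be a power of two. Put $I_1=\{1,\dots,m\}$, and let $I_{2s}$ and $I_{2s+1}$ be the left and right halves of $I_s$. For $s<2G$ write $I_s=\{p_s+1,\dots,p_s+\ell_s\}$. All $p_s$ and $\ell_s$ are multiples of $m/G$.

We shall construct a valid inequality whose coefficients jump at the midpoints of these intervals, each jump being far smaller than the previous one. The cuts must resolve the jumps in turn, and the jump of $I_s$ needs $\Omega(r^2\ell_s)$ iterations. Hence each of the first $J$ levels of intervals contributes $\Omega(r^2m)$.

The system has six *parameters* $p,q,\ell,\ell',\ell'',e$. They are linear forms in $H=6(J+2)$ binary variables: $e$ is a number of $J+2$ bits, and each of the others is $m/G$ times such a number. The variables of Lemma 3.2 are added for these bits.

There are also binary variables $y_0$ and $y=(y_1,\dots,y_h)$, and integer variables $0\le t_0\le G-2$ and $0\le t_i\le m$ ($1\le i\le h$). Fix indices $A,B$ with $u_A=U^2$ and $u_B=1$. The equations are
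$$\begin{aligned}
2u\cdot y&=u\cdot\mathbf 1,\\
t_i&=p+\ell y_i\qquad(1\le i\le h,\ i\ne A,B),\\
t_A&=p+\ell y_A+\ell' y_0,\\
t_B&=q+\ell y_B+\ell''(1-y_0),\\
t_0&=e+y_0 .
\end{aligned}\tag{2}$$

Each product of a parameter $\lambda$ and a binary quantity $\eta$ is replaced by a variable $d$, subject to
$$d+d_1=\lambda,\qquad d+d_2=m\eta,\qquad d_1+d_3=m(1-\eta),\qquad 0\le d,d_1,d_2,d_3\le m.$$
For $\lambda\le m$ these equations have a unique solution. It depends only on $\lambda$ and $\eta$, and $d=\lambda\eta$.

The system has $6h+10+(2H+1)\le103r$ variables and at most $100rm$ items. Let $Q$ be its polytope.

For $s<G$ let $\chi_s\in\mathbb R^m$ be $1$ on $I_{2s}$, $-1$ on $I_{2s+1}$, and $0$ elsewhere. Put
$$\sigma=\sum_{s<G}\theta_s\chi_s,\qquad\theta_s=U^{-2s}/\ell_s .$$
The vectors $\chi_s$ are orthogonal, so $\sigma\cdot\chi_s=U^{-2s}$. Passing from an interval to one of its halves at least halves $\theta_s$. Thus the drop of $\sigma$ at the midpoint of $I_s$ is at least $2\theta_s-2\theta_s(\frac12+\frac14+\cdots)=0$, and $\sigma$ is nonincreasing.

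For $1\le s\le G-2$ define
$$\gamma_s=\sigma(I_{2s})-U^2\sigma(I_{2s+2})=\sigma(I_{2s+1})-U^2\sigma(I_{2s+3}).\tag{3}$$
Arrange these numbers in nonincreasing order, and let $\pi(s)$ be the position of $\gamma_s$. Give item $\pi(s)$ of class $t_0$ the value $\gamma_s$. For $i\ge1$ give the items of class $t_i$ the values $u_i\sigma$. This defines an objective which is a sum of concave functions of $t_0,\dots,t_h$.

Two types of parameter values are called *admissible*.

| type | range | $p$ | $q$ | $\ell$ | $\ell'$ | $\ell''$ | $e$ |
|---|---|---|---|---|---|---|---|
| I | $1\le s<2G$ | $p_s$ | $p_s$ | $\ell_s$ | $0$ | $0$ | $G-2$ |
| II | $1\le s\le G-2$, $\iota\in\{0,1\}$ | $p_{2s+2+\iota}$ | $p_{2s+\iota}$ | $0$ | $\ell_{2s+2}$ | $\ell_{2s}$ | $\pi(s)-1$ |

*Table 1. The admissible parameter values.*

For fixed admissible parameters the objective is constant on the solutions. In type I we must have $y_0=0$, and the objective is a constant plus $\sigma(I_s)\,u\cdot y$. In type II it does not depend on $y$, and by (3) it does not depend on $y_0$.

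By Lemma 3.2 we may add any function of the parameters to the objective. Choose one which cancels these constants and is very negative at the inadmissible values. Then all solutions with admissible parameters are optimal.

Let $F$ be the convex hull of their standard points. We have obtained a vector $c$ such that every point of $F$ maximizes $c\cdot x$ over $Q_I$, and $c$ equals $u_i\sigma$ on class $t_i$ for $1\le i\le h$.

### 3.4 A lower bound of the Chvátal rank

Call $f(x)=\beta-w\cdot x$ *valid* if it is nonnegative on $Q_I$. Let $w^i\in\mathbb R^m$ be the part of $w$ on class $t_i$. For $s<G$ define
$$K_i(s)=w^i\cdot\chi_s\quad(1\le i\le h),\qquad \Phi_s=\mu(K(s)),\qquad E_s=|K(s)-\Phi_su|_1 .$$
Let $\Gamma_i(s)\ge0$ be the sum of the $\ell_s/2$ largest entries of $w^i$ on $I_s$, minus $w^i(I_{2s})$. Put $\Gamma_s=\sum_i\Gamma_i(s)$.

We can write $\Phi_s=w\cdot\Delta_s$, where $\Delta_s$ is $\chi_s/(6U^2)$ on six classes and zero elsewhere. Since $c\cdot\Delta_s=U^{-2s}>0$,
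$$z+\Delta_s/T\notin Q_I\qquad\text{for all }z\in F,\ T>0.\tag{4}$$

A quantity $\psi$ depending on $f$ is said to have *cost* $C$ if there is a point $z\in F$, independent of $f$, such that $\psi\le Cf(z)$ for all valid $f$. As $F$ is convex, costs add under nonnegative linear combinations.

**Lemma 3.4** *For $s<G$, $E_s$ has cost 28 and $\Gamma_s$ has cost 2. For $s\le G-2$, $U^2\Phi_{s+1}-\Phi_s$ has cost 58.*

*Proof.* Let $v_s(y)$, $y\in Y$, be the standard points of type I belonging to $I_s$. Each of their coordinates depends on at most one $y_i$. So the midpoint $\bar v_s\in F$ of $v_s(y)$ and $v_s(\mathbf 1-y)$ does not depend on $y$. Moreover
$$w\cdot\bigl(v_s(y)-v_s(\mathbf 1-y)\bigr)=\sum_i(2y_i-1)\bigl(w^i(I_s)+\omega_i\bigr),$$
where $\omega_i$ comes from $y_i$ and the variables of the product $\ell y_i$. It depends on $s$ only through $\ell_s$.

By validity, the absolute value of this expression is at most $2f(\bar v_s)$. Subtract the expressions for $2s$ and $2s+1$. The $\omega_i$ cancel, and
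$$K(s)\cdot(2y-\mathbf 1)\le2f(\bar v_{2s})+2f(\bar v_{2s+1}).$$
Lemma 3.3(C) gives the claim on $E_s$.

In $v_{2s}(y)$, each class $t_i$ with $y_i=1$ selects exactly the left half of $I_s$. Selecting the best half instead preserves feasibility. Hence $\sum_iy_i\Gamma_i(s)\le f(v_{2s}(y))$. Adding the same inequality for $\mathbf 1-y$ gives $\Gamma_s\le2f(\bar v_{2s})$.

Finally fix $s$ and $y\in Y$, and let $v^{\iota,y_0}$ be the four corresponding standard points of type II. Then
$$f(v^{\iota,0})-f(v^{\iota,1})=w^A(I_{2s+2+\iota})-w^B(I_{2s+\iota})+\omega,$$
where $\omega$ does not depend on $\iota$, because $\ell'$, $\ell''$ and $e$ do not. Therefore
$$K_A(s+1)-K_B(s)\le f(v^{0,0})+f(v^{1,1}).$$
The last claim follows from
$$U^2\Phi_{s+1}-\Phi_s\le K_A(s+1)-K_B(s)+E_{s+1}+E_s.$$
Q.E.D.

**Lemma 3.5** *Let $s<G/2$ and $L=\ell_s/2$. There is a point $z_s\in F$ such that every integral valid $f$ with $0\le\Phi_s\le2^{-10}L$ satisfies*
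$$f(z_s)\ge2^{-21}r\min\{L,U\Phi_s\}.$$

*Proof.* The number $K_i(s)/L$ is the difference of the averages of $w^i$ on $I_{2s}$ and $I_{2s+1}$. Apply Lemma 2.1 to both intervals. With $s'$ running over $\{2s,2s+1\}$,
$$L\,\|K_i(s)/L\|\le\sum_{s'}\bigl(2\Gamma_i(s')+K_i(s')\bigr).$$
Put $\bar u=u_1+\dots+u_r\le rU$. Summing over $i\le r$ and using Lemma 3.3(A) gives
$$2^{-13}r\min\{L,U\Phi_s\}\le L\sum_{i\le r}\|u_i\Phi_s/L\|\le E_s+\sum_{s'}\bigl(2\Gamma_{s'}+E_{s'}+\bar u\,\Phi_{s'}\bigr).\tag{5}$$

Furthermore
$$\bar u\,\Phi_{s'}=\bar u\,U^{-2(s'-s)}\Phi_s+\bar u\sum_{j=s}^{s'-1}U^{-2(s'-j)}\bigl(U^2\Phi_{j+1}-\Phi_j\bigr).$$
The first term is at most $r\Phi_s/U$. The second has cost $58rU/(U^2-1)\le1$.

So the right-hand side of (5) is at most $94f(z_s)+2r\Phi_s/U$ for a suitable $z_s\in F$. Since $\min\{L,U\Phi_s\}\ge\Phi_s$, the term $2r\Phi_s/U$ is at most half of the left-hand side of (5). The claim follows. Q.E.D.

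Say that *stage $s$ is reached at time $t$* if $z+U\Delta_s\in Q^{(t)}$ for some $z\in F$.

Stage 1 is reached at time 0. Indeed, all coordinates of $\bar v_1$ in the classes $t_1,\dots,t_h$ are $\frac12$. Adding $U\Delta_1$ keeps the point in the cube and changes no class sum.

**Lemma 3.6** *Let $s<G/2$, $L=\ell_s/2$ and $\rho=2^{-22}rL$. If stage $s$ is reached at time $t$, then stage $s+1$ is reached at time $t+\lfloor r\rho/2\rfloor$.*

*Proof.* Note that $\rho\ge1$. Replace $z$ by $(z+z_s)/2$. Then $z+\Delta_s/T\in Q^{(t)}$ with $T=2/U$. Under the conditions of Lemma 3.5 we now have
$$f(z)\ge\min\{\rho,U\Phi_s\}.\tag{6}$$

Assume that $z+\Delta_s/T\in Q^{(\tau)}$ with $1/U\le T\le1/r$. Let $f$ be a cut of $Q^{(\tau)}$, so that $\Phi_s<T(f(z)+1)$. We claim that
$$\Phi_s\le T(1+1/\rho)f(z).$$
This is clear if $\Phi_s\le0$ or $f(z)\ge\rho$. Otherwise $0<\Phi_s<2\rho/r\le2^{-10}L$. Then (6) gives $f(z)\ge U\Phi_s$, and the claim holds again.

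Thus the point stays in the next closure if $T$ is multiplied by $1+1/\rho$. This can be repeated $\lfloor r\rho/2\rfloor$ times, because $T$ remains below $2e^{r/2}/U\le1/r$.

At the resulting time $t'$, every affine $f$ which is nonnegative on $Q^{(t')}$ satisfies $\Phi_s\le f(z)$. By Lemma 3.4 there is a point $z'\in F$ such that every such $f$ satisfies $U^2\Phi_{s+1}\le59f(z')\le Uf(z')$. Hence $z'+U\Delta_{s+1}\in Q^{(t')}$. Q.E.D.

The intervals $I_s$ with $s<G/2$ form $J$ partitions of $I_1$. By (4) and Lemma 3.6, the rank of $Q$ is at least
$$\sum_{s<G/2}\lfloor2^{-24}r^2\ell_s\rfloor\ge2^{-25}r^2mJ.\tag{7}$$

It remains to choose $r$, $m$ and $J$. If $k<2^{52}$, Theorem 2.1 already has the required order. Otherwise put $r=\lfloor2^{-30}k\rfloor$, let $m$ be the largest power of two with $100rm\le n$, and put
$$J=\min\Bigl\{r,\Bigl\lceil\tfrac16\log\tfrac{2n}k\Bigr\rceil\Bigr\}.$$
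Then $m>n/(200r)\ge2^{20}\cdot2n/k\ge2^{6J+14}$. The system has at most $k$ variables and at most $n$ items. Lemma 3.1 and (7) give the following result.

**Theorem 3.1** *For $2\le k\le n$, $R(n,k)=\Omega\bigl(kn\min\{k,\log(2n/k)\}\bigr)$.*

## 4 The General Case

Let $P=\{x\in[0,1]^n:Ax\le b\}$ be rational, where $A$ has at most $k$ different columns. Divide the variables into $k$ nonempty classes of equal columns. If $P$ has no integer point, its rank is at most $n$ by [1]. So assume $P_I\ne\emptyset$, and put $\operatorname{opt}(c)=\max\{c\cdot x:x\in P_I\}$.

A vector is *sorted* if it is nonincreasing within each class. A *block* of a sorted vector is a maximal run of equal entries within a class.

### 4.1 The integer hull

Put $D=\min\{n,(k+2)2^k\}$.

**Lemma 4.1** *$P_I$ is described by inequalities $c\cdot x\le\operatorname{opt}(c)$ and their images under permutations within the classes, where $c$ is a sorted integer vector with at most $D$ blocks and $|c|_\infty\le(n+1)^{D+1}$.*

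*Proof.* Let $\mathcal T\subseteq\mathbb Z^k$ be the set of vectors of class sums of the feasible binary points. It is the set of integer points of a polytope. For sorted $c$ let $C_j(i)$ be the sum of its first $i$ entries in class $j$. The functions $C_j$ are concave, and $\operatorname{opt}(c)=\max_{t\in\mathcal T}\sum_jC_j(t_j)$.

Up to permutations and scaling, all valid inequalities follow from the vertices $(c,\beta)$ of the polyhedron
$$c\text{ sorted},\qquad|c|_\infty\le1,\qquad\sum_jC_j(t_j)\le\beta\quad(t\in\mathcal T).$$
Fix a vertex. Among the vectors which are constant on its blocks, it is the unique solution of its tight constraints. The bounds on $c$ contribute at most $2k$ independent equations.

Divide the tight vectors $t$ into at most $2^k$ sets according to parity. If $t,t'$ are in the same set, their midpoint is in $\mathcal T$. By concavity it is tight, and every $C_j$ is affine between $t_j$ and $t'_j$. Thus, for any vector which is constant on the blocks, the corresponding sum is an affine function of $t$ on this set. Each set therefore contributes at most $k+1$ independent equations.

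Hence there are at most $2k+(k+1)2^k\le(k+2)2^k$ blocks. In the unknown block values and $\beta$, each equation has integer coefficients of absolute sum at most $n+1$. By Cramer's rule, the vertex has a common denominator at most $(n+1)^{D+1}$. Q.E.D.

### 4.2 An upper bound of the Chvátal rank

Let $Z_0=[0,1]^n$. Obtain $Z_{j+1}$ from $Z_j$ by adding all inequalities $w\cdot x\le\beta$ with integer data which are valid for $P_I$ and satisfy $w\cdot x\le\beta+1$ on $Z_j$. These sets contain $P_I$ and are invariant under permutations within the classes. The next lemma is a form of the argument of [8].

**Lemma 4.2** *$P^{(2j+2n)}\subseteq Z_j$.*

*Proof.* We show by induction on $j+d$ that $P^{(2j+2d)}\cap F\subseteq Z_j$ for each $d$-dimensional face $F$ of the cube. This is clear if $j=0$ or $d=0$.

Otherwise put $Q=P^{(2j+2d-2)}\cap F$, and let $w\cdot x\le\beta$ be an inequality added in forming $Z_j$. By induction $Q\subseteq Z_{j-1}$, so $w\cdot x\le\beta+1$ on $Q$. Also by induction, $w\cdot x\le\beta$ on the intersection of $Q$ with each facet of $F$.

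Hence on the face $Q\cap\{w\cdot x=\beta+1\}$, any free coordinate of $F$ lies strictly between 0 and 1. The closure of this face is empty. By Fact 2, $w\cdot x<\beta+1$ on $Q'$. So $w\cdot x\le\beta$ on $Q''=P^{(2j+2d)}\cap F$. Q.E.D.

Define
$$\operatorname{gap}_j(v)=\max_{x\in Z_j}v\cdot x-\operatorname{opt}(v).$$
This function is nonnegative, positively homogeneous, and nonincreasing in $j$. For integer $w$,
$$\operatorname{gap}_j(w)\le\gamma\quad\text{implies}\quad\operatorname{gap}_{j+\lceil\gamma\rceil}(w)=0.\tag{8}$$

Let $|v|_*$ be the sum, over the classes, of the largest absolute value of an initial partial sum of $v$ in the class. A sorted objective is maximized at a sorted point, both on $Z_j$ and on $P_I$. Summation by parts gives $|v\cdot x|\le|v|_*$ for sorted $x\in[0,1]^n$. Therefore
$$|\operatorname{gap}_j(v)-\operatorname{gap}_j(w)|\le2|v-w|_*\qquad\text{for sorted }v,w.\tag{9}$$

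For sorted $v$ let $\operatorname{dist}(v)$ be the minimum of $|v-w|_*$ over the sorted integer vectors $w$. Rounding each entry shows that
$$\operatorname{dist}(v)\le\sum_i\|v_i\|\le n/2.\tag{10}$$
The distance is small even when only a few selected entries are close to integers.

**Lemma 4.3** *Let $v$ be sorted and let $\kappa$ be a positive integer. Assume that, for every $j\ge1$, $\|v_i\|\le4^{-j}$ whenever the position of $i$ in its class is divisible by $2^j\kappa$. Then $\operatorname{dist}(v)\le3k\kappa$.*

*Proof.* Consider one class, with entries $v_1\ge\dots\ge v_m$ and partial sums $V(t)$. For $0\le t\le m$ put
$$W(t)=\min_{s\in\mathbb Z}\Bigl(st+\Bigl\lceil\sum_i(v_i-s)^+\Bigr\rceil\Bigr).$$
Then $W\ge V$, $W(0)=0$, and $W$ is concave and integer valued. So it is the sequence of partial sums of a sorted integer vector. For every integer $s$,
$$W(t)-V(t)\le1+\sum_{i\le t}(s-v_i)^++\sum_{i>t}(v_i-s)^+ .$$

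For $t\ge1$ take $s$ nearest to $v_t$. Then one of the two sums vanishes. The nonzero terms of the other belong to consecutive indices, equal $\|v_i\|$, and do not increase as $i$ moves away from $t$.

Among the first $2^j\kappa$ of these indices, one is divisible by $2^j\kappa$. So all later terms are at most $4^{-j}$. The sum is therefore at most
$$2\kappa\cdot\tfrac12+\sum_{j\ge1}2^j\kappa\,4^{-j}=2\kappa.$$
Each class contributes at most $2\kappa+1\le3\kappa$. Q.E.D.

**Lemma 4.4** *Let finitely many real numbers $\alpha_i$ and positive integers $q_i$ be given. For all but at most $\sum_i\log q_i$ integers $\tau$, there is a $\lambda\in[3^\tau,3^{\tau+1}]$ such that $\|\lambda\alpha_i\|\le1/q_i$ for all $i$.*

*Proof.* Take a finite set $S$ of exceptional integers, and form the $2^{|S|}$ subset sums of the numbers $2\cdot3^\tau$, $\tau\in S$. The absolute difference of two such sums lies in $[3^\tau,3^{\tau+1}]$, where $\tau$ is the largest index at which the subsets differ.

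Label each sum $\lambda$ by the integers $\lfloor q_i(\lambda\alpha_i\bmod1)\rfloor$. Two sums with equal labels would contradict the choice of $S$. Hence $2^{|S|}\le\prod q_i$. Q.E.D.

Now fix a nonzero vector $c$ of Lemma 4.1. Let $\lambda_\tau$ minimize $\operatorname{dist}(\lambda c)$ on $[3^\tau,3^{\tau+1}]$, and let $d_\tau$ be the minimum. We may take $\lambda_0=1$ and $d_0=0$. Let $M(y)$ be the number of $\tau$ with $d_\tau>y$.

Apply Lemma 4.4 to the at most $D$ different entries of $c$, with $q_i=\lceil n/y\rceil$. By (10),
$$M(y)\le D\log(2n/y)\qquad(0<y\le n).\tag{11}$$

Next apply it to the conditions of Lemma 4.3, with $\kappa=\lfloor y/(3k)\rfloor$. There are at most $n/(2^j\kappa)$ conditions with $q_i=4^j$, so
$$M(y)\le\sum_{j\ge1}\frac{2jn}{2^j\kappa}=\frac{4n}\kappa\le\frac{24kn}y\qquad(y\ge3k).\tag{12}$$

Use (11) for $y\le3kn/D$ and (12) for larger $y$. This gives
$$\sum_\tau d_\tau=\int_0^nM(y)\,dy\le3kn\log\frac{2eD}k+24kn\ln\frac Dk=O\Bigl(kn\log\frac{2D}k\Bigr).\tag{13}$$

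The inequality $c\cdot x\le\operatorname{opt}(c)$ is now generated inductively. Start at $\tau_0=-\lceil\log_3|c|_\infty\rceil-1$, where $\operatorname{gap}_0(\lambda_{\tau_0}c)\le n$.

Assume that the gap of $\lambda_\tau c$ is at most $\gamma$. By (9), a nearest sorted integer vector has gap at most $\gamma+2d_\tau$. By (8), this gap becomes zero after $\lceil\gamma+2d_\tau\rceil$ steps. Then the gap of $\lambda_\tau c$ is at most $2d_\tau$, and that of $\lambda_{\tau+1}c$ is at most $18d_\tau$.

After the step $\tau=0$ we have $\operatorname{gap}_j(c)=0$ with
$$j\le n+20\sum_\tau d_\tau+|\tau_0|+1 .$$
Here $|\tau_0|=O(D\log(n+1))$. Since $k\le D\le n$,
$$D\log(n+1)\le D\log(2D)+D\log\frac nD\le kn\log\frac{2D}k+n .$$
Thus $j=O(kn\log(2D/k))$ by (13). Finally, $\log(2D/k)\le\min\{k+3,\log(2n/k)\}$. Lemmas 4.1 and 4.2 yield the following theorem, which together with Theorem 3.1 proves Theorem 1.1.

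**Theorem 4.1** *If $A$ and $b$ are rational and $A$ has at most $k\le n$ different columns, then the Chvátal rank of $\{x\in[0,1]^n:Ax\le b\}$ is $O\bigl(kn\min\{k,\log(2n/k)\}\bigr)$.*

### 4.3 The case of rank 1

Lemma 4.1 also decides the question of rank 1, studied in [9], for every fixed number of weights.

If $a_i>b$ in (1), then $x_i\le0$ is a cut, and by Fact 2 the item can be deleted. After these deletions $P_I$ is full-dimensional. By Fact 1, $P'=P_I$ holds if and only if every facet $c\cdot x\le\beta$, written with relatively prime integer coefficients, satisfies $\max_Pc\cdot x<\beta+1$. By symmetry it is enough to check sorted vectors $c$.

For fixed $k$, Lemma 4.1 leaves polynomially many candidates. For each of them, $\operatorname{opt}(c)$ and the tight vectors of class sums are found by enumerating at most $(n+1)^k$ possibilities.

The affine hull of the corresponding face is spanned by the standard points of these vectors, together with the points obtained from them by exchanging two entries within a block of $c$. Hence Gaussian elimination tells whether the candidate defines a facet, and one linear program completes its test.

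**Theorem 4.2** *For every fixed $k$, it can be decided in polynomial time whether a binary knapsack problem with at most $k$ different weights has Chvátal rank at most 1.*
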